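# Monotone Linear Complementarity Models for Piecewise Linear Monotone Operators

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This article determines which maximal monotone operators on $\Re^n$ can be written exactly as monotone linear mixed complementarity problems (MCPs) over a nonnegative orthant. These are the simplest problems in the class for which Lin and Yoshise [11], extending [1], built their homogeneous model. An operator written in this way is *polyhedral*: its graph is a finite union of convex polyhedra. We settle the converse. For a polyhedral maximal monotone operator $T$, we show the following.

(a) $T$ has a monotone linear model over an orthant if and only if its homogenization satisfies a finiteness condition. The condition holds whenever $T$ or $T^{-1}$ is strictly monotone.

(b) Applied to $\partial f$, the same condition characterizes the convex piecewise linear-quadratic (PLQ) functions $f$ that are value functions of jointly convex quadratic programs (QPs). These include all strictly convex and all differentiable ones.

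(c) The condition can fail, already for a convex function of two variables with five pieces.

(d) If Lorentz cones are allowed, a model always exists, with one such cone for each piece of the graph.

Thus nonpolyhedral symmetric cones are needed even to model piecewise linear monotone operators.

Piecewise linear systems are equivalent to linear complementarity problems when monotonicity is disregarded [6]. Every continuous piecewise linear map is also a linear image of the solution of a parametric linear program [7]. Neither result gives monotonicity jointly in the input and the auxiliary variables, which is needed for a larger problem containing the operator to remain a monotone MCP.

That proper QP value functions are PLQ is classical [15, 11.32–11.33], and the dual QP form is a standard way to specify PLQ penalties [2], [15, 11.18]. A different notion of conic representation for monotone fields is developed in [8], and maximality of polyhedral operators is studied in [10]. We know of no earlier characterization of the kind in (a) or (b).

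The proofs reduce both problems to folding a polyhedral space isometrically into a Euclidean space. For complexes of nondegenerate simplices, foldings are due to Zalgaller [17] and Krat [9], and we borrow their use of Voronoi cells. Our pieces may be degenerate and unbounded, and we fold them by a gradient flow.

## 2 Linear models over symmetric cones

Let $K$ be the symmetric cone of a Euclidean Jordan algebra $\mathbb A$. Let $T:\Re^n\rightrightarrows\Re^n$ have nonempty graph $\Gamma$. For $p=(u,v)$ and $p'=(u',v')$, put
$$d(p,p'):=\langle u-u',v-v'\rangle .$$

**Definition 2.1** A *model of $T$ over $K$* is a monotone affine map $\psi=(\psi_0,\psi_1,\psi_2)$ of $\Re^n\times\mathbb A\times\Re^m$ into itself such that $v\in T(u)$ if and only if some $(x,y,z)$ satisfies
$$(v,y,0)=\psi(u,x,z),\qquad x,y\in K,\qquad x\circ y=0. \tag{1}$$
It is an *orthant model* if $K=\Re^N_+$ for some $N$.

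Every monotone $\psi$ defines a monotone operator through (1). Given a model and a monotone affine map $A$, the inclusion $0\in A(u)+T(u)$ is a monotone linear MCP with free variables $(u,z)$.

A proper function $f$ is a *QP value function* if
$$f(u)=\inf\{q(u,z):(u,z)\in P\}$$
for a convex quadratic $q$ and a polyhedron $P$. A function is *PLQ* if its domain is a finite union of polyhedra on each of which it is quadratic. For a proper convex PLQ function, $\partial f$ is polyhedral and $\operatorname{dom}\partial f=\operatorname{dom}f$ [15, 10.21, 12.30].

A single-valued map is *piecewise linear* (PL) if its graph is a finite union of closed convex polyhedra. Equivalently, it is continuous, has closed domain, and has a semilinear graph (a finite Boolean combination of polyhedra).

**Lemma 2.2** *If $T$ has a model over $\Re^N_+$, there are PL maps $g:\Gamma\to\Re^k$ and $\ell:\Gamma\to\Re$ with*
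$$\langle u,v\rangle=\|g(p)\|^2+\ell(p), \tag{2}$$
$$\|g(p)-g(p')\|^2\le d(p,p'). \tag{3}$$
*Among any $2^N+1$ points of $\Gamma$, some two satisfy (3) with equality.*

*Proof.* Let $L$ be the set of $(u,x,v,y)$ such that $(v,y,0)=\psi(u,x,z)$ for some $z$. We use only that $L$ is affine and monotone. The quadratic function $\langle u,v\rangle+\langle x,y\rangle$ is convex on $L$, so it equals $\|g\|^2+\ell$ with $g,\ell$ affine. Two complementary points of $L$ satisfy
$$d(p,p')=\|g-g'\|^2+\langle x,y'\rangle+\langle x',y\rangle .$$
Hence at complementary points $g$, and then $\ell$, depend only on $p$. These points form $2^N$ polyhedra, and within each of them the last two terms vanish. ∎

## 3 A homogeneous model

From now on $T$ is maximal monotone and polyhedral. Write $\Gamma$ as a finite union of nonempty polyhedra $\sigma$, called *pieces*, and define
$$\sigma_{\rm H}:=\operatorname{cl}\{\tau(u,v,1):(u,v)\in\sigma,\ \tau>0\},\qquad \Gamma_{\rm H}:=\bigcup_\sigma\sigma_{\rm H}.$$
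Points of $\Gamma_{\rm H}$ are written $w=(u,v,\tau)$.

By Minty's theorem [15, 12.12–12.15], $p\mapsto u+v$ is a PL bijection of $\Gamma$ onto $\Re^n$. If $h$ is PL on $\Re^n$, then $\tau h(a/\tau)$ is Lipschitz on $\{\tau>0\}$ and extends continuously to $\tau=0$. It follows that $w\mapsto(u+v,\tau)$ is a PL homeomorphism of $\Gamma_{\rm H}$ onto $\Re^n\times\Re_+$. This has two consequences:

- Every slice $\tau=\text{const}\ge0$ of $\Gamma_{\rm H}$ is maximal monotone.
- Every PL map on $\Gamma$ extends to a positively homogeneous PL map on $\Gamma_{\rm H}$, which we denote by the same letter.

As in [1, 11], we pair $\tau$ with a variable $\kappa$ and use the form
$$Q(w,\kappa):=\langle u,v\rangle+\tau\kappa .$$
Here $\kappa$ is left free. Let $N_\sigma$ be the radical of $Q$ on $(\operatorname{span}\sigma_{\rm H})\times\Re$, that is, the set of vectors in this space that are $Q$-orthogonal to all of it.

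- A *leaf* of $\sigma$ is a nonempty intersection of $\sigma_{\rm H}\times\Re$ with a translate of $N_\sigma$.
- A *cluster* is a connected component of the graph whose vertices are the leaves of all pieces, two leaves being adjacent when they meet.

**Condition 3.1** *The number of leaves in a cluster is uniformly bounded.*

The condition is unchanged if $T$ is replaced by $T^{-1}$. Theorem 4.1 shows that it does not depend on the choice of pieces.

The function $\langle u,v\rangle$ is convex on the affine hull of $\sigma$, whose dimension is at most $n$. So there are linear maps $g_\sigma$ into $\Re^n$ and $\ell_\sigma$ into $\Re$ with
$$\langle u,v\rangle=\|g_\sigma(w)\|^2+\tau\ell_\sigma(w)\quad\text{on }\operatorname{span}\sigma_{\rm H}. \tag{4}$$

**Lemma 3.2** (i) *For any linear maps satisfying (4), with any Euclidean target for $g_\sigma$, the space $N_\sigma$ is the kernel of $(w,\kappa)\mapsto(g_\sigma(w),\tau,\kappa+\ell_\sigma(w))$.*

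(ii) *If $w\in\sigma_{\rm H}$ and $w+(0,k,0)\in\sigma'_{\rm H}$, then $\langle \bar u'-\bar u,k\rangle\ge0$ for all $(\bar u,\bar v)\in\sigma$ and $(\bar u',\bar v')\in\sigma'$.*

*Proof.* (i) Since $Q=\|g_\sigma\|^2+\tau(\kappa+\ell_\sigma)$, the kernel lies in $N_\sigma$. Conversely, take a vector in $N_\sigma$. Pairing it with $(0,0,0,1)$ gives $\tau=0$, and then $Q=0$ gives $g_\sigma=0$. Pairing it with a vector having $\tau=1$ gives $\kappa+\ell_\sigma=0$.

(ii) The points $w+\varepsilon(\bar u,\bar v,1)$ and $w+(0,k,0)+\varepsilon(\bar u',\bar v',1)$ lie in one slice. Apply monotonicity, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. ∎

## 4 Main results

**Theorem 4.1** *For a polyhedral maximal monotone operator $T$, the following are equivalent.*

(i) *$T$ has an orthant model.*

(ii) *There are PL maps $g,\ell$ on $\Gamma$ satisfying (2).*

(iii) *Condition 3.1 holds.*

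**Theorem 4.2** *A proper convex PLQ function $f$ is a QP value function if and only if $\partial f$ satisfies Condition 3.1.*

**Theorem 4.3** *Let $T$ be maximal monotone, and let $\Gamma$ be a union of $r$ polyhedra described by $N$ inequalities in total. Then $T$ has a model over the product of $\Re^N_+$ and $r$ Lorentz cones of dimension $n+2$.*

Table 1 summarizes the three theorems.

| Condition 3.1 | Orthant model | Model with Lorentz cones | QP value function (if $T=\partial f$) |
|---|---|---|---|
| holds | yes | yes | yes |
| fails | no | yes | no |

*Table 1: Models of a polyhedral maximal monotone operator.*

The next two propositions give a large class for the first row and examples for the second. Recall that $T$ is *strictly monotone* if $d(p,p')>0$ whenever $p,p'\in\Gamma$ and $u\ne u'$.

**Proposition 4.4** *A polyhedral maximal monotone operator $T$ satisfies Condition 3.1 if $T$ or $T^{-1}$ is strictly monotone. In particular, a proper convex PLQ function is a QP value function if it is strictly convex on its domain or differentiable on $\Re^n$.*

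**Proposition 4.5** (i) *The PLQ function*
$$f(s,t)=\tfrac12(s^2+t^2)+(s-1)_+(t+1)_++(t-1)_+(1-s)_++(-s-1)_+(1-t)_++(-t-1)_+(s+1)_+$$
*is convex. If $\varepsilon\ge0$ and $\partial f+\varepsilon I$ has a model over $\Re^N_+$, then $32\,\varepsilon\,4^N\ge1$. In particular, $\partial f$ has no orthant model.*

(ii) *There is a convex PLQ function on $\Re^2$ whose subdifferential does not agree on $[-8,8]^2$ with any operator that has an orthant model.*

For $\varepsilon>0$ the operator in (i) has an orthant model by Proposition 4.4. So the size of orthant models cannot be bounded in terms of the dimension and the number of pieces alone.

These results also apply to Lipschitz-bounded equilibrium networks of the kind studied in [13]. Below, $|s|$ is taken componentwise and Lipschitz constants are Euclidean.

**Corollary 4.6** *Let $\phi:\Re^n\to\Re^n$ be PL with Lipschitz constant less than $1$. There is a nonexpansive affine map $W$ of some $\Re^{n+N}$ into itself such that*
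$$b=\phi(a)\iff (b,s)=W(a,|s|)\ \text{ for some }s\in\Re^N .$$
*This fails for some nonexpansive PL map of $\Re^2$.*

## 5 Foldings

A *folding* of a Euclidean space $E$ is a positively homogeneous PL map $G:E\to\Re^k$ with $\|G(p)\|=\|p\|$. Its full-dimensional linear pieces are isometries, so it is nonexpansive. Therefore
$$\langle G(p),G(p')\rangle\ge\langle p,p'\rangle . \tag{5}$$

**Lemma 5.1** *Let $X$ be a disjoint union of finitely many Euclidean spaces. Let $\Phi$ be a finite set of linear isometries $\varphi$, each defined on a polyhedral cone $D_\varphi$ in one of the spaces and with values in one of them. Suppose that the equivalence relation generated by $p\sim\varphi p$ has finite classes. Then there is a map $G:X\to\Re^k$ that is a folding on each space and is constant on classes.*

*Proof.* We may assume that $\Phi$ is closed under inversion. Let $\mathcal F$ be the set of faces of the cones $D_\varphi$, including the cones themselves.

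*An invariant convex function.* For each unit vector $e$, choose $\theta(e)\in(0,1)$ so close to $1$ that the cap
$$\{p:\|p\|=1,\ \langle p,e\rangle>\theta(e)\}$$
meets only those members of $\mathcal F$ that contain $e$. Since classes are finite, we can take $\theta$ constant on classes. Finitely many caps cover the unit spheres. Let $Z$ be the finite set of vectors $e/\theta(e)$ with $e$ equivalent to one of their centers. Define
$$h(p):=\max\{\langle p,z\rangle:z\in Z\text{ in the same space as }p\},$$
with $h=0$ on a zero-dimensional space.

For $p\ne0$ we have $h(p)>\|p\|$. So if $z$ attains the maximum, $p/\|p\|$ lies in the cap of $z$, and $z$ belongs to every member of $\mathcal F$ containing $p$. For $p\in D_\varphi$ this gives $h(\varphi p)\ge h(p)$. By symmetry equality holds, and for $p\neq0$ the map $\varphi$ matches the maximizers at $p$ and $\varphi p$.

Let $c(p)$ be the point of least norm in $\partial h(p)$. It takes finitely many values, vanishes only at $p=0$, and satisfies $\langle c(p),p\rangle=h(p)$. For $p\in D_\varphi$, it lies in the smallest face of $D_\varphi$ containing $p$, and $c(\varphi p)=\varphi c(p)$.

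*The flow.* From $p\ne0$, move with velocity $-c$, where $c=c(p)$. For small $t>0$, the maximizers at $p-tc$ are those maximizers $z$ at $p$ with $\langle z,c\rangle=\|c\|^2$. Their convex hull contains $c$. Hence $c(p-tc)=c$, and $h$ decreases at rate $\|c\|^2$.

At the first time that $c(\cdot)$ changes, the old value is still a subgradient, so the new value has strictly smaller norm. Continuing with the new velocity, we reach $0$ after a bounded number of segments and stay there. The trajectory $p(t)$ solves $\dot p\in-\partial h(p)$, so it depends nonexpansively on $p$.

A trajectory starting in $D_\varphi$ stays there, because $D_\varphi$ is closed and the velocity is always parallel to the current face. Its image under $\varphi$ is the trajectory of $\varphi p$.

*The folding.* Let $0=\mu_0<\mu_1<\dots<\mu_k$ be the values of $\|c\|^2$ on $X$. For $j\ge1$, the inequality $\|c(p(t))\|^2\ge\mu_j$ holds on an initial interval $[0,t_j(p))$. Then
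$$h(p(t))=\sum_{j=1}^k(\mu_j-\mu_{j-1})\,(t_j(p)-t)_+ .$$
Since $\frac{d}{dt}\|p(t)\|^2=-2h(p(t))$, integration gives
$$\|p\|^2=\sum_{j=1}^k(\mu_j-\mu_{j-1})\,t_j(p)^2 . \tag{6}$$
This is a form of the Parseval identity for flows of one-homogeneous functions [3].

Each $t_j$ is positively homogeneous and constant on classes. It is semilinear because only finitely many sequences of velocities occur. It is locally bounded by (6). For $\mu_{j-1}<\mu<\mu_j$, it is the unique minimizer over $t\ge0$ of the jointly continuous function $h(p(t))+\mu t$, so it is continuous. Take $G_j=\sqrt{\mu_j-\mu_{j-1}}\;t_j$. ∎

Theorem 4.2 requires foldings that satisfy additional inequalities. For a bilinear form $\beta$, call $(p,p')$ *tight* if $2\beta(p,p')=\|p\|^2+\|p'\|^2$.

**Lemma 5.2** *Let $C\subset E$ and $C'\subset E'$ be polyhedral cones in Euclidean spaces. Let $\beta$ be bilinear with $\beta(p,p')\le\|p\|\|p'\|$ on $C\times C'$. Then $C\times C'$ is a finite union of products $B\times B'$ of polyhedral cones with the following property. There is a bilinear form $\gamma$ on $E\times E'$ of norm at most $1$ such that, on $B\times B'$, we have $\gamma\ge\beta$ and every pair tight for $\gamma$ is tight for $\beta$.*

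*Proof.* We use induction on $\dim E$. If either cone is $\{0\}$, take $\gamma=0$. Otherwise, by compactness, it suffices to cover a neighborhood in $C\times C'$ of each pair $(e,e')$ of unit vectors.

If $\beta(e,e')<1$, take $\gamma=\theta\langle p,e\rangle\langle p',e'\rangle$ with $\max\{0,\beta(e,e')\}<\theta<1$. It dominates $\beta$ on a product of small cones around $e$ and $e'$, and its only tight pair is $(0,0)$.

Suppose $\beta(e,e')=1$. Write $p=te+\xi$ with $\xi\in D:=(C+\Re e)\cap e^\perp$, and similarly $p'=t'e'+\xi'$ with $\xi'\in D'$. Put $s(\xi)=-\beta(\xi,e')$ and $s'(\xi')=-\beta(e,\xi')$, so that
$$\beta(p,p')=tt'-t's(\xi)-ts'(\xi')+\beta(\xi,\xi'). \tag{7}$$
Expand the hypothesis at $(e+\varepsilon\xi,e'+\varepsilon\xi')$. The first order gives $s,s'\ge0$ on $D,D'$. The second order, after rescaling $\xi$ and $\xi'$, gives $\beta(\xi,\xi')\le\|\xi\|\|\xi'\|$ when $s(\xi)=s'(\xi')=0$.

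Projection onto the cone $D\cap\{s=0\}$ does not increase norms. By Hoffman's bound it moves $\xi\in D$ by $O(s(\xi))$. The same holds for $D'$. Hence, for some $L\ge1$,
$$\beta(\xi,\xi')\le\|\xi\|\|\xi'\|+(L-1)\big(s(\xi)\|\xi'\|+\|\xi\|s'(\xi')\big)\quad\text{on }D\times D'.$$

Split $D$ and $D'$ into pointed polyhedral cones and fix one of each. Choose linear forms $m,m'$ that dominate the norm on them. On their product,
$$\beta_1:=\beta-L(sm'+ms')\le\|\xi\|\|\xi'\|-(sm'+ms'). \tag{8}$$
Apply the induction hypothesis to $\beta_1$ on $e^\perp\times e'^\perp$. For each resulting triple $(B_1,B_1',\gamma_1)$, put
$$B=\{te+\xi\in C:\xi\in B_1,\ t\ge Lm(\xi)\},\qquad \gamma=tt'+\gamma_1(\xi,\xi'),$$
and define $B'$ in the same way. These products cover a neighborhood of $(e,e')$. The form $\gamma$ has norm at most $1$, and $\gamma\ge\beta$ on $B\times B'$ by (7).

If a pair in $B\times B'$ is tight for $\gamma$, then $t=t'$ and $(\xi,\xi')$ is tight for $\gamma_1$, hence for $\beta_1$. By (8), $\|\xi\|=\|\xi'\|$ and $s(\xi)=s'(\xi')=0$. By (7), the pair is tight for $\beta$. ∎

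**Lemma 5.3** *Let finitely many triples $(C,C',\beta)$ be given as in Lemma 5.2, with all cones in one space $E$. Suppose that every tight pair in $C\times C'$ has $p=p'$. Then some folding $G$ of $E$ satisfies $\langle G(p),G(p')\rangle\ge\beta(p,p')$ on $C\times C'$ for all the triples.*

*Proof.* For each $(B,B',\gamma)$ given by Lemma 5.2, equip $E\oplus E$ with the semidefinite form $\|p\|^2+\|p'\|^2+2\gamma(p,p')$. Let $J$ be its Euclidean quotient. The two summands give isometries $\iota:B\to J$ and $\iota':B'\to J$ with $\langle\iota p,\iota'p'\rangle=\gamma(p,p')$.

The equality $\iota p=\iota'p'$ means tightness for $\gamma$, and so forces $p=p'$. Thus these isometries generate finite classes on the disjoint union of $E$ and the spaces $J$. Apply Lemma 5.1, and then (5) in each $J$. ∎

The last lemma removes the variable $\kappa$.

**Lemma 5.4** *Let $X$ be a disjoint union of finitely many polyhedral cones. Consider finitely many partial maps*
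$$(p,\kappa)\mapsto(\varphi p,\ \kappa+\delta_\varphi(p))$$
*of $X\times\Re$, where $\varphi$ is linear and injective on a polyhedral cone and $\delta_\varphi$ is linear. Suppose that the classes they generate have uniformly bounded size. Then there is a positively homogeneous PL function $s$ on $X$ with $s(\varphi p)=s(p)+\delta_\varphi(p)$.*

*Proof.* Let $\Omega$ consist of the identities and all words in the maps and their inverses whose length is at most the size bound. This finite set reaches every point of a class from every other, and its members have closed polyhedral domains. A word fixing $p$ cannot shift $\kappa$, since classes are finite. So the total shift $\delta(p,p')$ between equivalent points of $X$ is well defined and additive.

We construct $s$ on every $Y\subset X$ that is both a finite union of polyhedral cones and a union of classes, by induction on $\dim Y$. If $\dim Y\le0$, take $s=0$.

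Otherwise, take the boundaries relative to $Y$ of the sets $Y\cap\operatorname{dom}\omega$, $\omega\in\Omega$. Let $Y'$ be the union of all their images under $\Omega$. This is a set of the same kind with $\dim Y'<\dim Y$, so it carries a solution. Extend that solution to a homogeneous PL function $s_0$ on $Y$, using a simplicial subdivision, and put
$$s(p):=\max\{s_0(\omega p)-\delta(p,\omega p):\omega\in\Omega,\ p\in\operatorname{dom}\omega\}.$$

This function is semilinear and homogeneous, and satisfies the required identity. On $Y\setminus Y'$ the set of admissible $\omega$ is locally constant, so $s$ is continuous there. If $p\in Y'$, every $\omega$ admissible at points sufficiently near $p$ is admissible at $p$, and its term equals $s_0(p)$ at $p$. So $s$ is continuous at $p$ as well. ∎

## 6 Proofs of the main results

### Proof of Theorem 4.1

Lemma 2.2 gives (i)⇒(ii).

**(ii)⇒(i).** On any segment of $\Gamma$ where $g$ and $\ell$ are affine, (2) gives $\|\Delta g\|^2=\langle\Delta u,\Delta v\rangle$. Hence the PL map $u+v\mapsto(2g,u-v)$, defined on all of $\Re^n$, is piecewise isometric and therefore nonexpansive. This proves (3).

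By homogeneity and continuity, it follows that
$$S(w,w'):=2\langle g(w),g(w')\rangle+\tau\ell(w')+\tau'\ell(w)-\langle u,v'\rangle-\langle u',v\rangle\ge0$$
on $\Gamma_{\rm H}\times\Gamma_{\rm H}$, and that $S(w,w)=0$. The kernel $S$ plays the role of the slack matrix in [16].

Cover $\Gamma_{\rm H}$ by finitely many polyhedral cones on which $g,\ell$ are linear, and list their generators $w_i=(u_i,v_i,\tau_i)$, $i\le N$. Let $\mathbf U,\mathbf V,\mathbf G$ have columns $u_i,v_i,g(w_i)$, and let $\boldsymbol\tau,\boldsymbol\ell$ have entries $\tau_i,\ell(w_i)$. With $z=(\bar v,\alpha)$, define
$$\mathbf M=\mathbf G^T\mathbf G+\tfrac12(\mathbf U^T\mathbf V-\mathbf V^T\mathbf U),$$
$$\psi_0=\bar v,\qquad \psi_1=\mathbf Mx+\tfrac12\boldsymbol\ell+\alpha\boldsymbol\tau-\mathbf U^T\bar v,\qquad \psi_2=(\mathbf Ux-u,\ 1-\boldsymbol\tau^Tx). \tag{9}$$
The quadratic form of the linear part of $\psi$ is $\|\mathbf Gx\|^2$, so $\psi$ is monotone.

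Given $p\in\Gamma$, write $w=(p,1)=\sum x_iw_i$ with $x\ge0$, using the generators of one cone. Take $\bar v=v$ and $\alpha=\ell(p)/2$. Then $\psi_2=0$, and $y=\psi_1$ satisfies
$$y_i=\tfrac12S(w_i,w)\ge0,\qquad \langle x,y\rangle=\tfrac12S(w,w)=0 .$$
So the monotone operator defined by $\psi$ contains $T$. It equals $T$ by maximality.

**(ii)⇒(iii).** Subdivide each piece $\sigma$ into polyhedra $\rho$ of the same dimension on which $g,\ell$ are affine. The map $(w,\kappa)\mapsto(g(w),\tau,\kappa+\ell(w))$ is continuous on $\Gamma_{\rm H}\times\Re$. On $\rho_{\rm H}\times\Re$ it is linear with kernel $N_\sigma$, by Lemma 3.2(i).

This map is therefore constant on leaves, and hence on clusters. Two distinct leaves of $\sigma$ in one cluster cannot meet the same $\rho_{\rm H}\times\Re$. So the total number of polyhedra $\rho$ bounds the size of a cluster.

**(iii)⇒(ii).** Put $\pi_\sigma=(g_\sigma,\tau)$ and $C_\sigma=\pi_\sigma(\sigma_{\rm H})$. By Lemma 3.2(i), the leaves of $\sigma$ correspond to the points of $C_\sigma\times\Re$.

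For $w,\tilde w\in\sigma_{\rm H}\cap\sigma'_{\rm H}$, equation (4) shows that $\pi_\sigma w=\pi_\sigma\tilde w$ if and only if $\pi_{\sigma'}w=\pi_{\sigma'}\tilde w$. Thus $\varphi:\pi_\sigma w\mapsto\pi_{\sigma'}w$ is an injective linear map on a polyhedral cone.

Passing from a leaf of $\sigma$ to a leaf of $\sigma'$ at $w$ shifts the last coordinate by $\ell_{\sigma'}(w)-\ell_\sigma(w)$. This shift depends only on $\pi_\sigma w$. Otherwise, crossing at $w$ and returning at $\tilde w$ repeatedly would produce an infinite cluster. Call the shift $\delta_\varphi(\pi_\sigma w)$.

The classes generated by these maps are the clusters, so Lemma 5.4 provides a function $s$. Then $\ell_0(w):=\ell_\sigma(w)-s(\pi_\sigma w)$ is a well-defined PL function on $\Gamma_{\rm H}$. For any $M$,
$$\langle u,v\rangle-\tau\ell_0(w)+M\tau^2=\|g_\sigma(w)\|^2+\tau s(\pi_\sigma w)+M\tau^2\quad\text{on }\sigma_{\rm H}. \tag{10}$$

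Split each $C_\sigma$ into cones on which $s$ is linear. For large $M$, the right side of (10) is given on each of these cones by a positive definite form in $\pi_\sigma w$. Regard each cone as lying in its own Euclidean space with this form.

The left side of (10) does not depend on $\sigma$. So the restrictions of the maps $\varphi$ between these cones, including the case $\sigma=\sigma'$, are isometries. Their classes are finite, and Lemma 5.1 gives a map $G$. Now $g(w):=G(\pi_\sigma w)$ is well defined and PL, and (2) holds with $\ell=\ell_0-M\tau$. ∎

### Proof of Theorem 4.2

Let $f$ be a QP value function with $P=\{(u,z):A(u,z)\le b\}$. Finite infima are attained, by the Frank–Wolfe theorem. Thus $v\in\partial f(u)$ if and only if, for some $(x,y,z)$,
$$(v,0)=\nabla q(u,z)+A^Tx,\qquad y=b-A(u,z),\qquad x,y\ge0,\quad\langle x,y\rangle=0 .$$
This is an orthant model, so Condition 3.1 holds by Theorem 4.1.

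Conversely, let $g,\ell$ satisfy (2) on the graph $\Gamma$ of $\partial f$. Refine the pieces so that $g,\ell$ are affine on each $\sigma$ and each $\sigma_{\rm H}$ is pointed.

*Step 1: the Fenchel gap.* Along a segment in $\Gamma$, the derivative of $f(u)$ is $\langle v,\Delta u\rangle$, so $f(u)-\frac12\langle u,v\rangle$ is affine there. Hence
$$a:=f(u)-\tfrac12\|g\|^2,\qquad b:=f^*(v)-\tfrac12\|g\|^2=\ell-a$$
are affine on each piece. On $\Gamma_{\rm H}\times\Gamma_{\rm H}$, define
$$\beta_0(w,w')=\langle u,v'\rangle-\tau'a(w)-\tau b(w'),\qquad D(w,w')=\|g(w)\|^2+\|g(w')\|^2-2\beta_0(w,w').$$
For $\tau=\tau'=1$ we have $D=2(f(u)+f^*(v')-\langle u,v'\rangle)\ge0$. If the two points lie in one piece, this equals $d(p,p')=\|g(p)-g(p')\|^2$. By homogeneity and continuity,
$$D\ge0\ \text{ when }\tau=\tau',\qquad \beta_0(w,w')=\langle g(w),g(w')\rangle\ \text{ on }\sigma_{\rm H}\times\sigma_{\rm H}. \tag{11}$$

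*Step 2: the zeros of $D$.* Let $\zeta=(u,v,\tau)\in\sigma_{\rm H}$ and $\zeta'=(u',v',\tau)\in\sigma'_{\rm H}$ satisfy $D(\zeta,\zeta')=0$. We claim that $g(\zeta)=g(\zeta')$ and that
$$\beta_0(w,\zeta')\le\langle g(w),g(\zeta)\rangle,\qquad \beta_0(\zeta,w')\le\langle g(\zeta'),g(w')\rangle \tag{12}$$
for all $w\in\sigma_{\rm H}$ and $w'\in\sigma'_{\rm H}$.

Every $\bar w=(\bar u,\bar v,\tau)\in\Gamma_{\rm H}$ satisfies
$$2\langle u-\bar u,v'-\bar v\rangle=D(\zeta,\bar w)+D(\bar w,\zeta')-D(\zeta,\zeta')\ge0 .$$
The slice is maximal monotone. It therefore contains $\zeta''=(u,v',\tau)$ and the segments from $\zeta''$ to $\zeta$ and to $\zeta'$.

Put $k=v'-v$. If a nontrivial part of $[\zeta,\zeta'']$ lies in $\rho_{\rm H}$, then $(0,k)$ is parallel to the piece $\rho$. In that direction $g$ and $a$ are constant, and $b$ has derivative $\langle u_\rho,k\rangle$, where $(u_\rho,v_\rho)$ is any point of $\rho$. Similarly, $g$ and $b$ are constant on $[\zeta'',\zeta']$. So $g(\zeta)=g(\zeta')$.

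Let $w=(\tilde u,\tilde v,1)\in\sigma_{\rm H}$. By Lemma 3.2(ii), each derivative $\langle u_\rho,k\rangle$ is at least $\langle\tilde u,k\rangle$. Hence
$$\beta_0(w,\zeta')-\beta_0(w,\zeta)=\langle\tilde u,k\rangle-\big(b(\zeta'')-b(\zeta)\big)\le0 .$$
With (11), homogeneity and continuity, this gives the first inequality in (12). Exchanging $f$ and $f^*$ gives the second.

*Step 3: unequal values of $\tau$.* We show that $D+M(\tau-\tau')^2\ge0$ for large $M$. We use the following error bound [12]. If a quadratic function $q$ is nonnegative on a polytope and has a zero there, then the distance from any point $x$ of the polytope to these zeros is at most a constant times $\sqrt{q(x)}$. By scaling, the same bound holds for a quadratic form that is nonnegative on a polyhedral cone.

On $C=\sigma_{\rm H}\times\sigma'_{\rm H}$, the function $D$ is a quadratic form. Let $D[\cdot,\cdot]$ be its polar form, and put $\delta=\tau-\tau'$ and $C_0=C\cap\{\delta=0\}$. Using generators of $C\cap\{\pm\delta\ge0\}$, write any point of $C$ as $c_0+e$ with
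$$c_0\in C_0,\qquad e\in C,\qquad \|e\|=O(|\delta|).$$
By the error bound, $c_0=c_1+e_1$, where $c_1\in C_0$ is a zero of $D$ and $\|e_1\|=O(\sqrt{D(c_0)})$. By (12), $D[c_1,e]\ge0$. So for a constant $A$,
$$D(c_0+e)\ge D(c_0)-A\sqrt{D(c_0)}\,|\delta|-A\delta^2\ge-(A+A^2/4)\,\delta^2 .$$
Choose $M>A+A^2/4$ for all pairs of pieces.

*Step 4: refolding.* Put $\pi(w)=(g(w),\sqrt M\tau)$ and $\beta=\beta_0+M\tau\tau'$. Then
$$\|\pi w\|^2+\|\pi w'\|^2-2\beta(w,w')=D+M(\tau-\tau')^2\ge0 .$$
Equality forces $\tau=\tau'$ and $D=0$, hence $\pi w=\pi w'$ by Step 2. Rescaling $w$ and $w'$ gives $\beta(w,w')\le\|\pi w\|\|\pi w'\|$.

Consider the faces of the cones $\sigma_{\rm H}$ on whose spans $\pi$ is injective. For each ordered pair of such faces, transport $\beta$ to their images. Lemma 5.3 gives a folding $G$ for which $\tilde g=G\circ\pi$ satisfies
$$\langle\tilde g(w),\tilde g(w')\rangle\ge\beta(w,w') \tag{13}$$
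on all these pairs of faces.

Inequality (13) then holds on all of $\Gamma_{\rm H}\times\Gamma_{\rm H}$. Indeed, a fiber of $\pi$ in $\sigma_{\rm H}$ is a pointed polyhedron whose vertices lie in such faces. Its recession directions $e$ have $\pi e=0$, so $\beta(e,\cdot)\le0$ and $\beta(\cdot,e)\le0$. Thus the maximum of $\beta$ over a product of two fibers is attained at a pair of vertices.

*Step 5: the quadratic program.* Cover $\Gamma_{\rm H}$ by finitely many polyhedral cones on which $\tilde g$ and $a$ are linear, with generators $w_i=(u_i,v_i,\tau_i)$. We claim that
$$f(u)=\min\Big\{\tfrac12\big\|\textstyle\sum x_i\tilde g(w_i)\big\|^2+\sum x_ia(w_i)-\tfrac M2\ :\ x\ge0,\ \sum x_i\tau_i=1,\ \sum x_iu_i=u\Big\}.$$
For $u\in\operatorname{dom}f$, choose $v\in\partial f(u)$ and expand $(u,v,1)$ in one cone. The objective value is $\frac12\|g\|^2+a=f(u)$.

For any feasible $x$ and any $w'=(u',v',1)\in\Gamma_{\rm H}$, put $\eta=\sum x_i\tilde g(w_i)$. By (13) and the inequality $\frac12\|\eta\|^2\ge\langle\eta,\tilde g(w')\rangle-\frac12\|\tilde g(w')\|^2$, the objective value is at least $\langle u,v'\rangle-f^*(v')$. The supremum over $v'\in\operatorname{dom}\partial f^*$ is $f(u)$. In particular, no $x$ is feasible when $f(u)=+\infty$. ∎

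### Proof of Theorem 4.3

We combine (9) with the perspective description of the convex hull of a union [4]. Let $\Lambda$ be the cone of all $\lambda=(w_\sigma,\theta_\sigma)_\sigma$, in the space $\prod_\sigma(\operatorname{span}\sigma_{\rm H}\times\Re)$, with
$$w_\sigma\in\sigma_{\rm H},\qquad \theta_\sigma\ge0,\qquad \|g_\sigma(w_\sigma)\|^2\le\tau_\sigma\theta_\sigma .$$
Then $\Lambda=\{\lambda:A\lambda\in K\}$ for a linear map $A$ and the cone $K$ of the theorem. Some point of $\Lambda$ is strictly feasible for all the Lorentz constraints, so $\Lambda^*=A^TK$ [14, Theorems 23.8–23.9].

Define linear maps by
$$(\mathbf U\lambda,\mathbf V\lambda,\boldsymbol\tau^T\lambda)=\sum_\sigma w_\sigma,\qquad \boldsymbol\ell^T\lambda=\sum_\sigma\big(\theta_\sigma+\ell_\sigma(w_\sigma)\big),$$
and put
$$\eta=\tfrac12(\mathbf U^T\mathbf V-\mathbf V^T\mathbf U)\lambda+\tfrac12\boldsymbol\ell+\alpha\boldsymbol\tau-\mathbf U^T\bar v .$$
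With $z=(\lambda,\bar v,\alpha)$, the map
$$\psi_0=\bar v,\qquad\psi_1=A\lambda,\qquad\psi_2=(\eta-A^Tx,\ \mathbf U\lambda-u,\ 1-\boldsymbol\tau^T\lambda)$$
has skew-symmetric linear part.

Given $p=(u,v)\in\sigma$, let $\lambda$ have the single nonzero block $w_\sigma=(p,1)$, $\theta_\sigma=\|g_\sigma(w_\sigma)\|^2$. Take $\bar v=v$ and $\alpha=\frac12\langle u,v\rangle$. Then $\langle\eta,\lambda\rangle=0$.

If $\lambda'\in\Lambda$ has a single nonzero block, with $w'=\tau'(p',1)$ and $\tau'>0$, then (4) gives $2\langle\eta,\lambda'\rangle\ge\tau'd(p,p')\ge0$. Sums of such points are dense in $\Lambda$. Hence $\eta=A^Tx$ for some $x\in K$, and $\langle x,A\lambda\rangle=0$. So the monotone operator defined by $\psi$ contains $T$, and equals it by maximality. ∎

### Proof of Proposition 4.4

By symmetry, assume that $T$ is strictly monotone. A vector in $N_\sigma$ has $\tau=0$, and its $(u,v)$-part is parallel to $\sigma$ with $\langle u,v\rangle=0$. So its $u$-part is zero, and $(u,\tau)$ is constant on each cluster.

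Fix $(u,\tau)$. The set $Y=\{v:(u,v,\tau)\in\Gamma_{\rm H}\}$ is convex, because the slice is maximal monotone. It is covered by the polyhedra $Y_\sigma=\{v:(u,v,\tau)\in\sigma_{\rm H}\}$. Choose $(u_\sigma,v_\sigma)\in\sigma$. The leaves of $\sigma$ over $(u,\tau)$ are the graphs
$$\kappa=\text{const}-\langle u_\sigma,v\rangle,\qquad v\in Y_\sigma .$$

Lemma 3.2(ii), applied in both directions, shows that $\langle u_\sigma-u_{\sigma'},v\rangle$ is constant on $Y_\sigma\cap Y_{\sigma'}$. So near any $v_0\in Y$, the formulas $\langle u_\sigma,v-v_0\rangle$ on the sets $Y_\sigma\ni v_0$ define one continuous function. These local functions differ locally by constants. Since $Y$ is simply connected, they combine into a function $\chi$ on $Y$ with $\chi(v)-\langle u_\sigma,v\rangle$ constant on each $Y_\sigma$.

Then $\kappa+\chi(v)$ is constant on each cluster, so a cluster contains at most one leaf of each piece.

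Finally, $\partial f$ is strictly monotone if $f$ is strictly convex, and $(\partial f)^{-1}$ is strictly monotone if $f$ is differentiable. Apply Theorem 4.2. ∎

### Proof of Proposition 4.5

The two examples resemble the spiraling and dense creases known in the fold-and-cut problem [5]. In both, we suppose that a model exists and use Lemma 2.2. By (3), $g$ depends only on $u$. Also, if a finite convex function is affine on a segment, a subgradient at the midpoint is a subgradient at both ends.

(i) The four products are supported on quadrants with disjoint interiors that surround $[-1,1]^2$. The Hessian of $f$ is $I$ on the square and $\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix}$ on the quadrants. The singular part of the distributional Hessian is diagonal and nonnegative. So $f$ is convex.

The function $f$ is invariant under $R(s,t)=(t,-s)$. For $c\ge1$ it is affine on the segment from $(1,c)$ to $(c+2,-1)=R(1,c+2)$. Put $P_j=R^j(1,1+2j)$. Then $f$ is affine on $[P_j,P_{j+1}]$, which has length $2\sqrt2\,(j+1)$. Inequality (3) for $\partial f+\varepsilon I$ gives
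$$\|g(P_{j+1})-g(P_j)\|\le2\sqrt{2\varepsilon}\,(j+1).$$

The points $P_{4i}=(1,1+8i)$, $0\le i\le2^N$, lie on a line along which $f(1,t)=\frac12(1+t^2)$ for $t>-1$. By Lemma 2.2, two of them, with indices $i<i'$, satisfy (3) with equality. Hence
$$8(i'-i)\le\|g(P_{4i'})-g(P_{4i})\|\le4(i'-i)\cdot2\sqrt{2\varepsilon}\cdot4\cdot2^N ,$$
which gives $32\,\varepsilon\,4^N\ge1$.

(ii) For the square $[0,a]^2$, let $c_a$ be the projection onto $[0,a]$ and consider the function
$$2a(s_++t_+)-2c_a(s)c_a(t).$$
With $\alpha=\sqrt2$, let $f$ be $\frac12(s+t)^2$ plus the corresponding translated functions for the three squares
$$[0,1]^2,\qquad[1,1+\alpha]^2,\qquad[0,1+\alpha]^2+(4,-4).$$
Its quadratic part is $\frac12(s-t)^2$ inside the squares and $\frac12(s+t)^2$ outside. The singular part of its Hessian is diagonal and nonnegative, so $f$ is convex.

Follow a path parallel to $(1,-1)$ outside the squares and to $(1,1)$ inside them. Along it $f$ is piecewise affine, so $g$ is constant. Each square sends the path back and reflects $\xi=s+t$ about the value of $\xi$ at the square's center.

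Start on the line $s-t=3$ with $0<\xi<2+2\alpha$, heading toward the third square. Exclude the countably many values of $\xi$ that lead to a corner. One round trip adds $2$ to $\xi$ modulo $2+2\alpha$, which is an irrational rotation. The path stays in $[-8,8]^2$ and returns to the line at infinitely many distinct points.

Since $f$ is strictly convex on that line, any two of these points have $d>0$ and the same value of $g$. This contradicts Lemma 2.2. ∎

### Proof of Corollary 4.6

The relation $u-v=\phi(u+v)$ defines a polyhedral, maximal and strictly monotone operator. It has an orthant model by Proposition 4.4 and Theorem 4.1.

Let $L$ be the affine set in the proof of Lemma 2.2. Its monotonicity says that
$$(u-v,\,x-y)=W(u+v,\,x+y)\quad\text{on }L$$
for a nonexpansive affine map $W$. Extend $W$ to the whole space by orthogonal projection. Complementarity means $x+y=|x-y|$, so $b=\phi(a)$ solves the equation with $s=x-y$. Two solutions with the same $a$ satisfy $\|\Delta b\|^2+\|\Delta s\|^2\le\|\Delta s\|^2$, so $b$ is unique.

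Conversely, any such $W$ defines a monotone affine set $L$, to which the proof of Lemma 2.2 applies. The proof of Proposition 4.5(i) then rules out the nonexpansive PL map $\phi=2(I+\partial f)^{-1}-I$. ∎
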